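\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{An elementary proof of the convergence of\\
kernel density estimates in the particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Coufal's bound on the
mean integrated squared error of kernel density estimates in the particle
filter. A single induction shows that the unnormalized particle measure
obeys the variance inequality of an i.i.d.\ sample up to an explicit
factor. The textbook computation for independent data then applies, so
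neither a convergence theorem for the filter nor Fourier analysis of the
particles is needed. The proof yields a smaller constant and covers
partial derivatives. We also correct a sufficient condition for the
Sobolev character of the filtering densities.
\end{abstract}

\section{Introduction}
The particle filter approximates the conditional distribution of a hidden
state, the \textit{filtering distribution}, by the empirical measure of
$n$ random points called \textit{particles}. Convolving this measure with
a kernel gives an estimate of the \textit{filtering density}. Resampling
makes the particles dependent, so the accuracy of the estimate is not
covered by the classical theory of kernel methods.

Density approximations in particle filters were studied by Le Gland and
Oudjane \cite{LO}, K\"unsch \cite{Ku}, and Crisan and M\'{\i}guez
\cite{CM}. Coufal (\cite{C14}, Theorem~6; see also \cite{C16}) proved that
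for a $\beta$-Sobolev filtering density on $\R^d$, the mean integrated
squared error (MISE) is $O(n^{-2\beta/(2\beta+d)})$, as for independent
data. His proof, which is the simplest one known to us, has two layers.
The first is the $L_2$ convergence theorem for the filter, quoted from
\cite{CD}. That theorem is proved by propagating separate error estimates
through prediction, the nonlinear Bayes update and sampling; a concise
version is in \cite{RvH}, Section~1.1. It bounds the error by the supremum
norm of the test function. For a kernel centred at $x$, such a bound does
not depend on $x$ and cannot be integrated over $\R^d$. The second layer
gets around this by passing to complex test functions and to the frequency
domain.

In this paper, we replace both layers by one inequality,
Lemma~\ref{Lvar}. We work with the unnormalized particle measure, whose
conditional mean evolves linearly, and scale the likelihoods to be at most
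one. Sampling and resampling then become steps of the same kind, and the
law of total variance handles both. The resulting bound involves the
integral of the squared test function, so it can be integrated over $x$
directly. The normalization is dealt with once, at the end.

The tools are classical. The unnormalized measure and its unbiasedness are
due to Del Moral, see \cite{DM}. Exact formulas for its variance are given
in \cite{CDG} and in \cite{Sch}, Proposition~2.3. Lemma~\ref{Lvar} is a
coarse relative of these formulas, with a direct proof. The way we remove
the normalization is standard for scalar test functions, cf.\ \cite{Sch},
Lemma~2.2. The integration of the variance and the bias bound are those of
Tsybakov \cite{Ts}, Chapter~1, and the bias is treated in the same way in
\cite{C14}. Our contribution is the observation that this particular
inequality closes under induction and delivers the whole theorem. None of
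the cited results is used in the proofs.

The paper is arranged as follows. Section~\ref{S2} describes the filter
and proves the inequality. Section~\ref{S3} recalls kernel estimates and
their bias. Section~\ref{S4} proves the theorem and its version for
partial derivatives. Sections~\ref{S5} and~\ref{S6}, which are not needed
for that proof, concern the verification of the Sobolev assumption.
Section~\ref{S7} concludes.

\section{Particle filter}
\label{S2}
We write $\mu f$ for the integral of a function $f$ over a measure $\mu$,
and $(Mf)(x)=\int f(x')M(dx'|x)$ for a transition kernel $M$.

\subsection{Filtering problem and filtering equations}
The signal $\{X_t\}_{t\geq0}$ is a Markov chain in $\R^d$ with initial
distribution $\pi_0$ and transition kernels $M_t(dx_t|x_{t-1})$. The
observations are $Y_t=H_t(X_t)+V_t$, where $H_t$ are Borel functions and
$V_t$ are independent noise terms with densities $g^v_t$. We fix the
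observed values $y_1,\dots,y_T$ and put $g_t(x)=g^v_t(y_t-H_t(x))$. As in
\cite{C14}, each $g_t$ is assumed bounded and strictly positive. The
prediction distributions $\ov\pi_t$ and the filtering distributions
$\pi_t$ are given by
\begin{equation}
\label{filt}
\ov\pi_tf=\pi_{t-1}(M_tf),\qquad
\pi_tf=\frac{\ov\pi_t(g_tf)}{\ov\pi_tg_t},\qquad t=1,\dots,T.
\end{equation}
Our bounds are expressed by the constants
\begin{equation}
\label{ct}
\rho_t=\frac{\|g_t\|_\infty}{\ov\pi_tg_t}\geq1,\qquad
c_t=2\sqrt{(2t+1)\,\rho_1\cdots\rho_t}.
\end{equation}

\subsection{Operation of the filter}
The filter starts from the empirical measure $\pi_0^n$ of an i.i.d.\
sample $x_0^1,\dots,x_0^n$ from $\pi_0$. For $t=1,\dots,T$ it performs two
steps. In each of them, the $n$ draws are independent given all earlier
steps.
\begin{itemize}
\item \textbf{Sampling.} Draw $\ov x_t^i$ from $M_t(\cdot|x_{t-1}^i)$ and
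set $\ov\pi_t^n=\frac1n\sum_i\delta_{\ov x_t^i}$.
\item \textbf{Resampling.} Draw $x_t^i$ from
$\ov x_t^1,\dots,\ov x_t^n$ with probabilities proportional to
$g_t(\ov x_t^1),\dots,g_t(\ov x_t^n)$ and set
$\pi_t^n=\frac1n\sum_i\delta_{x_t^i}$.
\end{itemize}
All expectations below are taken over these draws.

\subsection{Variance inequality}
The average of $f$ over an i.i.d.\ sample from $\pi_t$ has mean squared
error at most $\pi_t(f^2)/n$. The particles behave in the same way once
their empirical measure is multiplied by a suitable random number.

\begin{lemma}
\label{Lvar}
Let $W_t=\prod_{s=1}^t(\ov\pi_s^ng_s/\ov\pi_sg_s)$. Then for every bounded
Borel function $f:\R^d\to\R$,
\begin{equation}
\label{key}
\E[(W_t\,\pi_t^nf-\pi_tf)^2]\leq\frac{c_t^2}{4n}\,\pi_t(f^2).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $g_s$ by a positive constant changes neither the filter nor
the statement, so let $\|g_s\|_\infty=1$. Put $Z_0=1$ and
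$Z_s=Z_{s-1}\,\ov\pi_s^ng_s\leq1$. Number the generations of particles in
the order in which they are drawn, setting $\mu_0=\pi_0^n$ and
\begin{align*}
\mu_{2s-1}&=Z_{s-1}\ov\pi_s^n, & Q_{2s-1}f&=M_sf,\\
\mu_{2s}&=Z_s\pi_s^n, & Q_{2s}f&=g_sf.
\end{align*}
We have $(Q_jf)^2\leq Q_j(f^2)$, by Jensen's inequality for odd $j$ and by
$g_s^2\leq g_s$ for even $j$. Let $\A_j$ be the $\sigma$-algebra generated
by the generations $0,\dots,j-1$, with $\A_0$ trivial. The two steps of the
filter give
\begin{equation}
\label{mean}
\E[\mu_jf\,|\,\A_j]=\mu_{j-1}(Q_jf),\qquad j\geq1,
\end{equation}
where for $j=2s$ the factor $\ov\pi_s^ng_s$ of $Z_s$ cancels the
denominator of the resampling probabilities. Given $\A_j$, the particles
$\xi^1,\dots,\xi^n$ of $\mu_j$ are independent and its total mass
$Z\leq1$ is known. Hence
\begin{equation}
\label{cvar}
\var[\mu_jf\,|\,\A_j]\leq\frac{Z^2}{n^2}\sum_{i=1}^n\E[f(\xi^i)^2\,|\,\A_j]
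\leq\frac1n\,\E[\mu_j(f^2)\,|\,\A_j].
\end{equation}

We claim that for all bounded Borel $f$,
\begin{equation}
\label{ind}
\var[\mu_jf]\leq\frac{j+1}{n}\,\E[\mu_j(f^2)].
\end{equation}
For $j=0$ this is (\ref{cvar}). For $j\geq1$, the law of total variance,
(\ref{mean}), (\ref{cvar}) and the claim for $j-1$ applied to $Q_jf$ give
\begin{align*}
\var[\mu_jf]&=\E\big[\var[\mu_jf\,|\,\A_j]\big]+\var[\mu_{j-1}(Q_jf)]\\
&\leq\frac1n\,\E[\mu_j(f^2)]+\frac jn\,\E[\mu_{j-1}(Q_j(f^2))]
=\frac{j+1}{n}\,\E[\mu_j(f^2)].
\end{align*}

Finally, let $R=\rho_1\cdots\rho_t$, so that $W_t\pi_t^n=R\mu_{2t}$.
Equations (\ref{filt}) read $\pi_sf=\rho_s\,\pi_{s-1}(Q_{2s-1}Q_{2s}f)$.
Thus (\ref{mean}) gives
$\E[R\mu_{2t}f]=R\,\pi_0(Q_1\cdots Q_{2t}f)=\pi_tf$, and likewise for
$f^2$. Multiplying (\ref{ind}) for $j=2t$ by $R^2$, we obtain (\ref{key}).
\end{proof}

\section{Kernel methods}
\label{S3}
Let $\|\cdot\|$ be the norm of $L_2(\R^d)$. For $k\in L_2(\R^d)$ and a
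probability measure $\mu$, put $(k*\mu)(x)=\int k(x-x')\,\mu(dx')$. By
Jensen's inequality and Fubini's theorem,
\begin{equation}
\label{young}
\|k*\mu\|^2\leq\iint k(x-x')^2\,\mu(dx')\,dx=\|k\|^2.
\end{equation}
For a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-d}K(x/h)$, so that
$\|K_h\|=h^{-d/2}\|K\|$. The assumptions of the theorem are phrased in
terms of the Fourier transform
$\F[u](\omega)=\int e^{\mathrm{i}\langle\omega,x\rangle}u(x)\,dx$,
extended to $L_2(\R^d)$ as usual.

\begin{definition}
A real function $K\in L_1(\R^d)\cap L_2(\R^d)$ is a kernel of order
$\beta\in\N$ if $\F[K]$ is real and $\beta$ times differentiable,
$\F[K](0)=1$, and its partial derivatives of orders $1,\dots,\beta$ vanish
at the origin.
\end{definition}

For such a kernel there is a constant $A$ with
\begin{equation}
\label{Acond}
|1-\F[K](\omega)|\leq A|\omega|^\beta,\qquad\omega\in\R^d.
\end{equation}
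Near the origin this is Taylor's theorem, and elsewhere it holds because
$\F[K]$ is bounded. Below, $A$ is any constant satisfying (\ref{Acond}).

\begin{definition}
A function $u\in L_2(\R^d)$ is $\beta$-Sobolev with constant $L$ if
\begin{equation}
\label{sob}
\int|\omega|^{2\beta}|\F[u](\omega)|^2\,d\omega\leq(2\pi)^dL^2.
\end{equation}
\end{definition}

For a density or its derivative, membership in $L_2(\R^d)$ already follows
from (\ref{sob}), since the Fourier transform is bounded near the origin.
Plancherel's formula, (\ref{Acond}) and (\ref{sob}) give the usual bound
on the bias:
\begin{equation}
\label{bias}
\|K_h*u-u\|^2=\frac{1}{(2\pi)^d}\int|1-\F[K](h\omega)|^2\,
|\F[u](\omega)|^2\,d\omega\leq(ALh^\beta)^2.
\end{equation}

\section{Particle filter and kernel methods}
\label{S4}

\subsection{Convergence of kernel density estimates}
Let $\pi_t$ have the density $p_t$. Its kernel estimate is
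$$
\hat p_t^n(x)=\frac{1}{nh^d}\sum_{i=1}^nK\!\left(\frac{x-x_t^i}{h}\right)
=(K_h*\pi_t^n)(x).
$$

\begin{theorem}[\cite{C14}, Theorem 6]
\label{Main}
Let $t\in\{1,\dots,T\}$, let $p_t$ be $\beta$-Sobolev with constant $L_t$,
and let $K$ be a kernel of order $\beta$. Take
$h=\alpha n^{-1/(2\beta+d)}$ with $\alpha>0$. Then for every $n\in\N$,
$$
\E\int(\hat p_t^n(x)-p_t(x))^2\,dx\leq C_t^2\,n^{-\frac{2\beta}{2\beta+d}},
\qquad C_t=AL_t\alpha^\beta+c_t\alpha^{-d/2}\|K\|.
$$
\end{theorem}

\begin{proof}
For random functions we use the norm $\|u\|_{\E}=(\E\|u\|^2)^{1/2}$. We
show that for every real $k\in L_2(\R^d)$,
\begin{equation}
\label{stoch}
\|k*\pi_t^n-k*\pi_t\|_{\E}\leq\frac{c_t\|k\|}{\sqrt n}.
\end{equation}
Both sides are continuous in $k$ by (\ref{young}), so we may take $k$
bounded. Write
\begin{equation}
\label{split}
\pi_t^n-\pi_t=(W_t\pi_t^n-\pi_t)+(1-W_t)\pi_t^n.
\end{equation}
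For the first term, apply Lemma~\ref{Lvar} to $f=k(x-\cdot)$ and integrate
over $x$. For the second, use (\ref{young}) and Lemma~\ref{Lvar} with
$f=1$. This gives
\begin{align*}
\|k*(W_t\pi_t^n-\pi_t)\|_{\E}^2
&\leq\frac{c_t^2}{4n}\iint k(x-x')^2\,\pi_t(dx')\,dx
=\frac{c_t^2}{4n}\|k\|^2,\\
\|(1-W_t)\,k*\pi_t^n\|_{\E}^2
&\leq\E[(1-W_t)^2]\,\|k\|^2\leq\frac{c_t^2}{4n}\|k\|^2,
\end{align*}
and (\ref{stoch}) follows from the triangle inequality. Taking $k=K_h$ and
adding the bias (\ref{bias}), we get
$$
\|\hat p_t^n-p_t\|_{\E}\leq AL_th^\beta+\frac{c_t\|K\|}{\sqrt{nh^d}}
=C_t\,n^{-\frac{\beta}{2\beta+d}}.
$$
Squaring gives the assertion.
\end{proof}

We add four comments. The first two compare our constants with those of
\cite{C14}.

\medskip
1) In \cite{C14}, $c_t$ denotes a constant of the $L_2$ convergence theorem
\begin{equation}
\label{L2}
\E[|\pi_t^nf-\pi_tf|^2]\leq c_t^2\|f\|_\infty^2/n,
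\end{equation}
which is used there for bounded continuous complex $f$. Our $c_t$ is such
a constant. Indeed, (\ref{key}) extends to complex $f$, with squared
moduli, by adding the inequalities for the real and imaginary parts. Then
(\ref{split}) gives (\ref{L2}). The value specified in \cite{C14}, in
item~8 after Theorem~6, is larger than ours:
$$
\prod_{s=1}^t\left(1+\frac{4\|g_s^v\|_\infty}{\ov\pi_sg_s}\right)
>4^t\rho_1\cdots\rho_t>2\sqrt{(2t+1)\,\rho_1\cdots\rho_t}.
$$
So Theorem~\ref{Main} implies the bound with the original constant.

\medskip
2) For a particular model, (\ref{L2}) may be known with some other
constant $c_t'$, for example one that is uniform in time.
Theorem~\ref{Main} then holds with $c_t'$ as well. Only for importing such
outside information is Coufal's Fourier step needed. With
$e_\omega(x)=e^{\mathrm{i}\langle\omega,x\rangle}$, it gives (\ref{stoch})
in the form
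$$
\|k*(\pi_t^n-\pi_t)\|_{\E}^2=\frac{1}{(2\pi)^d}\int|\F[k](\omega)|^2\,
\E[|\pi_t^ne_\omega-\pi_te_\omega|^2]\,d\omega
\leq\frac{(c_t')^2\|k\|^2}{n}.
$$

\medskip
3) We have used neither the Feller property, nor continuity of $g_t$, nor
smoothness of the filtering densities before time $t$. Of resampling, we
have used only (\ref{mean}) and the conditional independence of the draws.
The proof therefore covers stratified and residual resampling without
change.

\medskip
4) The proof of (\ref{stoch}) does not depend on the convolution
structure. One may replace $k(x-x')$ by any bounded Borel function
$k(x,x')$, and $\|k\|$ by $\sup_{x'}\|k(\cdot,x')\|$. This allows, for
instance, a bandwidth that is a fixed function of the position of the
particle.

\subsection{Extension to partial derivatives}
Let $D=\partial^m/\partial x_1^{i_1}\cdots\partial x_d^{i_d}$ with
$m=i_1+\dots+i_d$. Derivatives are understood in the weak sense.

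\begin{theorem}[\cite{C14}, Theorem 7]
Let $Dp_t$ be $\beta$-Sobolev with constant $L_{t,(m)}$, and let $K$ be a
kernel of order $\beta$ with $DK\in L_2(\R^d)$. Take
$h=\alpha n^{-1/(2\beta+d+2m)}$ with $\alpha>0$. Then for every $n\in\N$,
$$
\E\|D\hat p_t^n-Dp_t\|^2\leq
\big(AL_{t,(m)}\alpha^\beta+c_t\alpha^{-(d/2+m)}\|DK\|\big)^2\,
n^{-\frac{2\beta}{2\beta+d+2m}}.
$$
\end{theorem}

\begin{proof}
For $k=D(K_h)$ we have $k*\pi_t^n=D\hat p_t^n$, $k*\pi_t=K_h*Dp_t$ and
$\|k\|=h^{-d/2-m}\|DK\|$. Thus (\ref{stoch}), together with (\ref{bias})
for $u=Dp_t$, gives
$$
\|D\hat p_t^n-Dp_t\|_{\E}\leq AL_{t,(m)}h^\beta
+\frac{c_t\|DK\|}{\sqrt{nh^{d+2m}}}.
$$
It remains to substitute for $h$ and to square.
\end{proof}

\section{Sobolev character of filtering densities}
\label{S5}
Theorem~\ref{Main} assumes that $p_t$ is $\beta$-Sobolev. Theorem~8 of
\cite{C14} states that this property passes from $p_0$ to all $p_t$ if
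there is a function $K_b$ such that, for all $t$, $x$ and $\omega$,
\begin{equation}
\label{Kb}
|(M_te_\omega)(x)|\leq|K_b(\omega)|,\qquad
\int|\omega|^{2\beta}|K_b(\omega)|^2\,d\omega<\infty.
\end{equation}
The argument given there is correct for the density $\ov p_t$ of
$\ov\pi_t$. In the update step, however, it uses the pointwise inequality
$|\F[g_t\ov p_t]|\leq\|g_t^v\|_\infty|\F[\ov p_t]|$, which is false in
general. Section~\ref{S6} shows that the statement itself needs an
assumption on $g_t$. The following one, similar to that of \cite{CM},
Remark~3.4, is sufficient.

\begin{theorem}
\label{Pers}
Let \textnormal{(\ref{Kb})} hold, and let $g_t$ have bounded continuous
partial derivatives up to order $\beta$. Then $p_t$ is $\beta$-Sobolev with
some finite constant.
\end{theorem}

\begin{proof}
By (\ref{filt}),
$|\ov\pi_te_\omega|=|\pi_{t-1}(M_te_\omega)|\leq\min\{1,|K_b(\omega)|\}$.
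By Plancherel's theorem, $\ov\pi_t$ therefore has a density $\ov p_t$ whose
weak derivatives of orders $0,\dots,\beta$ lie in $L_2(\R^d)$. By the
Leibniz rule, the same holds for $p_t=g_t\ov p_t/\ov\pi_tg_t$. Hence the
integral in (\ref{sob}) is finite for $u=p_t$.
\end{proof}

Applied with $\beta+m$ in place of $\beta$, the theorem shows that $Dp_t$
is $\beta$-Sobolev.

\section{Example}
\label{S6}
We show that the assumption on $g_t$ in Theorem~\ref{Pers} cannot be
omitted. Let $d=1$ and
$$
X_t=X_{t-1}+U_t,\qquad Y_t=|X_t|^{1/4}+V_t,
$$
where $X_0$ and all $U_t$, $V_t$ are independent standard normal variables.
For every $\beta$, the density $p_0$ is $\beta$-Sobolev and (\ref{Kb})
holds with $K_b(\omega)=e^{-\omega^2/2}$. The functions $g_t$ are bounded,
continuous and strictly positive. The density $p_1(x)$ is proportional to
$\exp(-x^2/4-(y_1-|x|^{1/4})^2/2)$, so
$$
p_1'(x)=p_1(x)\left(-\frac x2+\frac{y_1}{4}\,x^{-3/4}
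-\frac14\,x^{-1/2}\right),\qquad x>0.
$$
Since $p_1(0)>0$, this function is not square integrable near zero for any
value of $y_1$. Thus $p_1$ is not $\beta$-Sobolev for any $\beta\in\N$.

\section{Conclusion}
\label{S7}
The MISE bound for kernel density estimates in the particle filter follows
from the variance inequality (\ref{key}), applied to the translates of the
kernel and to the constant function. The same argument covers partial
derivatives and gives the $L_2$ convergence theorem for the filter as a
by-product. The constant $c_t$ involves only the square root of
$\rho_1\cdots\rho_t$, but it still typically grows exponentially with time.
Bounds that are uniform in time rest on stability properties of the filter
\cite{DM}, which we have not assumed.

\end{document}
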